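# A CONVERSE TO THE THEOREMS OF MORREY AND BREZIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider quasilinear systems in divergence form on $W_0^{1,p}$, $1<p<\infty$, with the usual growth. We ask when the associated variational inequality has a solution for every nonempty bounded closed convex set and every right-hand side. For the Euler-Lagrange operator of a non-negative integrand, this happens exactly when the integrand is quasiconvex. Morrey's condition is thus necessary even for the existence of constrained stationary points. We then treat systems which need not be variational, assuming $C^1$ dependence on the unknown and its gradient, a sign condition, and a lower order term independent of the gradient. All the variational inequalities are then solvable if and only if the operator is pseudo-monotone or is the derivative of a sequentially weakly lower semicontinuous functional.

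**Mathematics Subject Classification.** 47H05, 47J20, 49J40, 49J45.

*Keywords and phrases.* Variational inequality, pseudo-monotone operator, quasiconvexity, quasimonotone system.

## 1. INTRODUCTION AND NOTATION

Let $\Omega\subset\mathbb R^n$ be a nonempty bounded open set, let $1<p<\infty$, and let $X=W_0^{1,p}(\Omega;\mathbb R^m)$, with norm $\|u\|=\|\nabla u\|_{L^p}$. We write $\mathbb M$ for the space of $m\times n$ matrices, $\xi:\zeta$ for its scalar product, and $Q=(-\frac12,\frac12)^n$. Throughout, $a$ and $b$ are Carathéodory maps on $\Omega\times\mathbb R^m\times\mathbb M$, with values in $\mathbb M$ and $\mathbb R^m$, such that
$$|a(x,s,\xi)|+|b(x,s,\xi)|\le C(1+|s|^{p-1}+|\xi|^{p-1}).\tag{1.1}$$
They define a bounded continuous operator $A:X\to X^*$ by
$$\langle Au,v\rangle=\int_\Omega \big(a(x,u,\nabla u):\nabla v+b(x,u,\nabla u)\cdot v\big)\,dx.$$
A solution of the variational inequality $\mathcal V(A,K,f)$ is a point $u\in K$ with $\langle Au-f,v-u\rangle\ge0$ for all $v\in K$. We call $A$ *universally solvable* if a solution exists for every nonempty bounded closed convex set $K\subset X$ and every $f\in X^*$.

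Two classical theories yield this property. The first grew out of the Lions-Stampacchia Theorem [12] and the theory of monotone operators. A bounded operator $A$ is *pseudo-monotone* if $u_k\rightharpoonup u$ and $\limsup_k\langle Au_k,u_k-u\rangle\le0$ imply
$$\langle Au,u-v\rangle\le\liminf_k\langle Au_k,u_k-v\rangle\qquad\forall v\in X.$$
By Brezis [4], Theorem 24, such operators are universally solvable. The corresponding condition on the coefficients is due to Zhang [18]: $a$ is *quasimonotone* if, for almost every $x$,
$$\int_Qa(x,s,\xi+\nabla\phi(y)):\nabla\phi(y)\,dy\ge0\qquad\forall s,\ \forall\xi,\ \forall\phi\in C_c^\infty(Q;\mathbb R^m).\tag{1.2}$$

The second theory is the direct method. We say that $A$ *has a potential* if it is the Gâteaux derivative of a functional $I$. If $I$ is sequentially weakly lower semicontinuous, then $I-f$ has a minimizer on $K$, which solves $\mathcal V(A,K,f)$. Following Morrey [13], a Carathéodory integrand $W$ is *quasiconvex* if, for almost every $x$,
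$$\int_QW(x,s,\xi+\nabla\phi(y))\,dy\ge W(x,s,\xi)\qquad\forall s,\ \forall\xi,\ \forall\phi\in C_c^\infty(Q;\mathbb R^m).$$
Morrey's theorem, in the form given by Acerbi and Fusco [1], says that $\int_\Omega W(x,u,\nabla u)\,dx$ is sequentially weakly lower semicontinuous on $X$ if $W$ is quasiconvex and $0\le W\le C(1+|s|^p+|\xi|^p)$.

It is well understood what each method requires. Quasiconvexity is necessary for lower semicontinuity [13], and for the existence of minimizers under all lower order perturbations (Ball and Murat [2]). The conditions imposed on $a$ by pseudo-monotonicity were studied by Boccardo and Dacorogna [3] for equations, and by Landes [11] for systems. These results leave open the possibility that solutions exist when both methods fail.

For linear operators on a Hilbert space, Ernst and Théra [6] excluded this possibility: universal solvability is equivalent to pseudo-monotonicity. (See Frasca and Villani [7] for an earlier non-existence example.) They also pointed out that the equivalence fails for nonlinear operators. Our purpose is to find what replaces it for quasilinear systems.

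We first prove (Thm. 3.1, Sect. 3) that the Euler-Lagrange operator of a non-negative integrand with the above growth is universally solvable if and only if the integrand is quasiconvex. Here every stationary point must be ruled out, including local minimizers and saddle points. Linearizing at an affine map and applying [6] would detect only the Legendre-Hadamard condition, which is in general weaker than quasiconvexity (Šverák [15]).

We then prove (Thm. 3.2) that the two classical theories account for all universally solvable systems. For this we assume that $b$ is independent of $\xi$, together with the smoothness and sign conditions (3.3) and (3.4). In particular, an arbitrarily small non-conservative force can destroy universal solvability for a polyconvex energy (Example A.1).

The convex sets we construct are defined by non-local constraints, and we make no claim about obstacle problems or unconstrained equations. We do not know whether (3.3) can be dropped from Theorem 3.2.

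## 2. THREE TECHNICAL PROPOSITIONS

In this section we fix $u_0\in C_c^\infty(\Omega;\mathbb R^m)$, a cube $\omega=x_0+rQ$ with closure in $\Omega$, and a continuous piecewise affine map $\phi$, with finitely many pieces and compact support in $Q$. For $u\in X$ and $0\le\lambda\le1$, set
$$h_u(\lambda)=\int_\omega\int_Qa\big(x,u(x),\nabla u(x)+\lambda\nabla\phi(y)\big):\nabla\phi(y)\,dy\,dx.\tag{2.1}$$
Since $\int_Q\nabla\phi=0$, we have $h_u(0)=0$.

When $u$ ranges over a bounded set, the functions $h_u$ are uniformly bounded and equicontinuous. Indeed, the integrands are bounded in $L^{p'}$, so the set $\{|u|+|\nabla u|>R\}$ contributes uniformly little for large $R$. On its complement we use the modulus of continuity of $a(x,\cdot,\cdot)$ on a fixed ball, whose integral in $x$ tends to zero by dominated convergence. Together with the continuity of superposition operators, this also shows that $u\mapsto h_u$ is continuous from $X$ to $C[0,1]$.

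Our first proposition provides coordinates in which $A$ acts almost diagonally, through the single scalar function $h_u$.

**Proposition 2.1.** *There is a constant $C_0$ with the following property. Given $f\in X^*$ and a sequence $q_k\in(0,1)$, let*
$$Z=\Big\{z\in[0,1]^{\mathbb N^*}:\sum_kq_kz_k\le1\Big\}.$$
*There are $\psi_k\in X$, vanishing outside $\omega$, such that $u_z=u_0+\sum_kz_k\psi_k$ converges in $X$ for each $z\in Z$, and*
$$\|u_z-u_0\|^p\le C_0\sum_kq_kz_k,\tag{2.2}$$
$$\big|\langle Au_z-f,\psi_k\rangle-q_kh_{u_z}(z_k)\big|\le C_0q_k^{1+1/p}\qquad\forall k.\tag{2.3}$$
*The map $z\mapsto u_z$ is continuous from the product topology to the weak topology.*

*Proof.* Let $\mathcal D_i$ be the $\sigma$-algebra generated by the dyadic subcubes of $\omega$ of generation $i$. Integers $i_1<i_2<\cdots$ will be chosen below.

Suppose that $\nabla\psi_1,\dots,\nabla\psi_{k-1}$ are locally constant on an open subset of $\omega$ of full measure. Up to a null set, decompose this subset into disjoint open dyadic cubes of generation at least $i_k$. In each of them take the concentric subcube $x'+r'Q$ of relative volume $q_k$, and put $\psi_k(x)=r'\phi((x-x')/r')$ there. Put $\psi_k=0$ elsewhere. Then $\psi_k$ is Lipschitz, its gradient is locally constant on an open set of full measure, and
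$$|\nabla\psi_k|\le L,\qquad|\psi_k|\le L2^{-i_k},\tag{2.4}$$
where $L$ depends only on $\phi$ and $\omega$.

Regard $\omega$, with normalized Lebesgue measure, as a probability space. The law of $\nabla\psi_k$ is $q_k\operatorname{law}(\nabla\phi)+(1-q_k)\delta_0$, and $\nabla\psi_k$ is independent of $(\mathcal D_{i_k},\nabla\psi_1,\dots,\nabla\psi_{k-1})$. As this holds for every $k$,
$$\nabla\psi_k\ \text{ is independent of }\ \big(\mathcal D_{i_k},(\nabla\psi_j)_{j\ne k}\big).\tag{2.5}$$
For $z\in Z$ and $S=\sum_kz_k|\nabla\psi_k|$, independence gives
$$\mathbb E(e^S-1)\le\prod_k(1+q_kz_ke^L)-1\le C\sum_kq_kz_k.$$
Hence each moment of $S$ of order at least one is bounded by a constant times $\sum q_kz_k$. This proves (2.2) and, when applied to the tails of $z$, the convergence of the series. All the points $u_z$ lie in a ball $\mathcal B\subset X$ independent of $f$, $(q_k)$ and $(i_k)$. By (2.4), $z\mapsto u_z$ is continuous into $L^p$, and therefore weakly continuous into $X$.

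Let $E$ be the separable Banach space of continuous maps $\alpha:\mathbb M\to\mathbb M$ which are $o(|\zeta|^p)$ at infinity, normed by $\sup|\alpha(\zeta)|/(1+|\zeta|^p)$. Set
$$\alpha_u(x)=a(x,u(x),\nabla u_0(x)+\cdot\,).$$
By (1.1), $u\mapsto\alpha_u$ is continuous from $L^p$ to $L^{p'}(\omega;E)$. By Rellich's theorem, $\{\alpha_u:u\in\mathcal B\}$ is relatively compact in that space. We can thus choose $i_k$ so large that, for all $u\in\mathcal B$ and all $\psi_k\in X$ satisfying (2.4),
$$\|\alpha_u-\mathbb E(\alpha_u|\mathcal D_{i_k})\|_{L^{p'}}+|\langle f,\psi_k\rangle|+\Big|\int_\Omega b(x,u,\nabla u)\cdot\psi_k\,dx\Big|\le q_k^2.\tag{2.6}$$

Now let $u=u_z$, $\bar\alpha=\mathbb E(\alpha_u|\mathcal D_{i_k})$ and $Y=\sum_{j\ne k}z_j\nabla\psi_j$. Relation (2.5) yields
$$\int_\omega\bar\alpha(x)(Y+z_k\nabla\psi_k):\nabla\psi_k\,dx=q_k\int_\omega\int_Q\bar\alpha(x)\big(Y(x)+z_k\nabla\phi(y)\big):\nabla\phi(y)\,dy\,dx.$$
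By (2.6) and the moment bounds, replacing $\bar\alpha$ by $\alpha_u$ changes each side by at most $Cq_k^2$. The left-hand side then differs from $\langle Au-f,\psi_k\rangle$ by at most $q_k^2$. The integrand on the right agrees with that of $h_u(z_k)$ outside $\{\nabla\psi_k\ne0\}\times Q$, a set of measure at most $q_k|\omega|$. Both integrands are bounded in $L^{p'}$, so their integrals differ by at most $Cq_k^{1/p}$. This proves (2.3). □

The functions $h_u$, $u\in\mathcal B$, have a common bound and a common modulus of continuity, which we denote by $\varpi$. These depend neither on $f$ nor on $(q_k)$.

The next proof borrows two devices. The small lower bounds and the weights $1+2^{-j}$, which drive mass to infinity, come from [6]. Chaining many coordinates together and shifting the chain is the way metastable states are removed by spatial coupling in coding theory; see [17].

**Proposition 2.2.** *Suppose that $\int_0^1h_{u_0}(\lambda)\,d\lambda<0$. Then, for every $f\in X^*$, every neighbourhood of $u_0$ contains a nonempty bounded closed convex set $K$ such that $\mathcal V(A,K,f)$ has no solution.*

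*Proof.* Choose $\gamma_0>0$ and an arbitrarily small $\beta\in(0,1]$ such that $\int_0^1h_u\le-\gamma_0$ whenever $\|u-u_0\|^p\le C_0\beta$. For each $j\in\mathbb N^*$ choose successively $\delta_j\in\{\frac12,\frac13,\dots\}$, $q_j\in(0,1)$ and an integer $N_j$ with
$$\varpi(\delta_j)+C_0q_j^{1/p}<2^{-j}\gamma_0,\qquad q_j/\delta_j\le2^{-j-2}\beta,\qquad N_jq_j\delta_j\ge1.\tag{2.7}$$
Apply Proposition 2.1 with the pairs $(j,l)$, $0\le l\le N_j$, as indices, the pair $(j,l)$ having weight $q_j$. Let $K$ consist of the points $u_z$ for which
$$z_{j,0}=1,\qquad0\le z_{j,l-1}-z_{j,l}\le\delta_j\quad(1\le l\le N_j),\qquad z_{j,N_j}\ge0\tag{2.8}$$
for every $j$, and
$$M(z):=\sum_j(1+2^{-j})q_j\sum_lz_{j,l}\le\beta.$$
We call $(z_{j,l})_l$ the $j$-th *chain*, and say that it is *minimal* if $z_{j,l}=(1-l\delta_j)_+$. If all chains are minimal, then $M(z)\le\beta/2$. The constraints therefore define a nonempty compact convex subset of $Z$, and $K$ is nonempty, convex and weakly compact. By (2.2), it lies as close to $u_0$ as we wish.

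Suppose that $u_z$ solves $\mathcal V(A,K,f)$, and put
$$h=h_{u_z},\qquad\gamma=-\inf_{0<\lambda\le1}\frac1\lambda\int_0^\lambda h\in[\gamma_0,\infty).$$
Since the chains are non-increasing and $M(z)\le1$, (2.7) gives $z_{j,N_j}\le\delta_j$.

Call a finitely supported family $d$ *admissible* if $z+td$ satisfies (2.8) for small $t>0$. Set $F(d)=\sum d_{j,l}\langle Au_z-f,\psi_{j,l}\rangle$. For admissible $d$, the variational inequality gives
$$F(d)\ge0\qquad\text{if }M(d)=0\text{ or }M(z)<\beta.\tag{2.9}$$
We construct two kinds of admissible families, each supported on one chain, whose index we omit from the coordinates.

*Advancing a distant chain.* Let $0<\gamma'<\gamma$, and choose $\lambda$ with $\frac1\lambda\int_0^\lambda h<-\gamma'$. In the $j$-th chain pick $i$ with $|z_i-\lambda|\le\delta_j$. Put $d_l=z_{l-1}-z_l$ for $l>i$, and $d_l=0$ otherwise. This family is admissible, since adding it repeats the value $z_i$ and shifts the rest of the chain by one place.

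The sum $\sum_{l>i}h(z_l)d_l$ is a Riemann sum of mesh at most $\delta_j$ on $[z_{N_j},z_i]$. By (2.3), as $j\to\infty$,
$$F(d)=q_j\Big(\int_0^\lambda h+o(1)\Big),\qquad M(d)=q_j(\lambda+o(1)).$$
Thus every chain of sufficiently large index supports an admissible $d^+$ with
$$M(d^+)=1,\qquad F(d^+)<-\gamma'.\tag{2.10}$$

*Withdrawing a chain which is not minimal.* Suppose that the $j$-th chain is not minimal, and let $k$ be the last index with $z_k>0$. Then $z_k\le\delta_j$. If $z_{l-1}-z_l=\delta_j$ held for all $1\le l\le k$, the chain would be minimal, because $1/\delta_j$ is an integer. So there is a last $i\in\{1,\dots,k\}$ with $z_{i-1}-z_i<\delta_j$. The family equal to $-1$ for $i\le l\le k$, and to $0$ elsewhere, is admissible. Moreover,
$$(k-l)\delta_j<z_l\le(k-l+1)\delta_j\qquad(i\le l\le k).$$
It follows that $\lambda=(k-i+1)\delta_j\le1$, and that
$$\frac1{k-i+1}\sum_{l=i}^kh(z_l)\ge\frac1\lambda\int_0^\lambda h-\varpi(\delta_j)\ge-\gamma-\varpi(\delta_j).$$
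After normalization, (2.3) and (2.7) give an admissible $d^-$ with
$$M(d^-)=-1,\qquad F(d^-)\le\frac{\gamma+\varpi(\delta_j)+C_0q_j^{1/p}}{1+2^{-j}}<\gamma.$$

Choose a positive $\gamma'$ between $F(d^-)$ and $\gamma$, and take $d^+$ as in (2.10) on a different chain. Then $d^++d^-$ contradicts (2.9). Hence all chains are minimal. But then $M(z)<\beta$, and $d^+$ alone contradicts (2.9). □

The last proposition requires only $h_{u_0}(1)<0$, provided that $A$ has a suitable non-symmetric part away from $\omega$. We use the convex hull of a weakly convergent curve, in the spirit of Hundal's example [8], and an identity of Pohozaev type.

**Proposition 2.3.** *Suppose that $h_{u_0}\in C^1[0,1]$ and $h_{u_0}(1)<0$. Suppose also that there is an injective linear map $T:\mathbb R^3\to X$, whose values vanish on $\omega$, such that*
$$\lim_{\varepsilon\to0}\frac1\varepsilon\langle A(u_0+\varepsilon Ty)-Au_0,Ty'\rangle=-y_2y_1'\tag{2.11}$$
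*uniformly for bounded $y,y'$. Then $A$ is not universally solvable.*

*Proof.* **Step 1. Choice of constants.** Put $H_0=-h_{u_0}$. Lemma A.2 provides a smooth function $\rho:\mathbb R\to[0,1]$, supported in some interval $[0,D]$, such that
$$P(t):=\int H_0(\rho(\tau))\rho_t(\tau)\,d\tau\le P(0)-\min(t^2,1),\qquad\text{where }\rho_t=\rho(\cdot-t).$$
Choose $r_0\in(0,1]$ with $P''\le-1$ on $[-r_0,r_0]$, and let $\sigma=r_0^2/3$. Below, the $C^2$ norm is the largest of the suprema on $[0,\infty)$ of the absolute values of a function and of its first two derivatives.

Call a function $U$ vanishing at infinity *peaked* if $\|U-P(\cdot-t_0)\|_{C^2}\le\sigma$ for some $t_0\ge0$. In that case $U(t)<U(t_0)$ for $|t-t_0|\ge r_0$, including $t=\infty$, and $U$ is strictly concave on the remaining interval. So $U$ has exactly one maximum point in $[0,\infty]$. If $U'(t_0)=0$, this point is $t_0$.

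Let $\mathcal P$ be the weak-$*$ compact set of probability measures on $[0,\infty]$. With the conventions $\rho_\infty=0$ and $e^{-\infty}=0$, put $w_\mu=\int\rho_t\,d\mu(t)$. This is a smooth function with values in $[0,1]$, which tends to zero at infinity. Define also
$$\Gamma(t)=\int e^{-\tau}\rho(\tau-t/2)\rho(\tau+t/2)\,d\tau.$$
The function $\Gamma$ is even, continuous, non-negative and compactly supported. By the Cauchy-Schwarz inequality, $\Gamma(t)<\Gamma(0)$ for $t\ne0$. Hence, if $\int\Gamma(t-t_0)\,d\mu(t)$ is close to $\Gamma(0)$, then $\mu$ has nearly all its mass near $t_0$, and $w_\mu$ is uniformly close to $\rho_{t_0}$. We can therefore fix $\theta\in(0,1)$ such that, for all $\mu\in\mathcal P$ and $t_0\ge0$,
$$\int\Gamma(t-t_0)\,d\mu(t)\ge\theta\Gamma(0)\ \Longrightarrow\ \Big\|\int H_0(w_\mu)\rho_t\,d\tau-P(t-t_0)\Big\|_{C^2}\le\frac\sigma3.\tag{2.12}$$

Next choose $\eta>0$ so small that, with $c_*=\eta\Gamma(0)/2$,
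$$\Big\|ce^{-t}-\eta\int e^{-\tau}w_\mu\rho_t\,d\tau\Big\|_{C^2}\le\frac\sigma3\qquad\forall\mu\in\mathcal P,\ \forall c\in[0,2c_*].\tag{2.13}$$
Fix $c_0\in(\theta c_*,c_*)$, and set
$$\ell(\mu)=\int e^{-t}d\mu,\qquad\operatorname{Var}(\mu)=\int e^{-2t}d\mu-\ell(\mu)^2,\qquad\mathcal E(\mu)=\frac\eta2\int e^{-\tau}w_\mu^2\,d\tau.$$
These functions are continuous on $\mathcal P$, and are respectively affine, concave and convex. The function $\operatorname{Var}$ is non-negative and vanishes exactly at the Dirac masses. Note that $\mathcal E(\delta_t)=c_*e^{-t}$.

**Step 2. The convex sets.** Let $\Lambda\in\mathbb N^*$. Choose $g\in X^*$ with $\langle g,Ty'\rangle=y_3'-\Lambda^{-2}y_2'$, and set $f=Au_0-\varepsilon g$. By (2.11) we can take $\varepsilon>0$ so small that $\varepsilon^2(D+1)\le1/\Lambda$ and
$$\Big|\frac1\varepsilon\langle A(u_0+\varepsilon Ty)-f,Ty'\rangle-\big(-y_2y_1'-\Lambda^{-2}y_2'+y_3'\big)\Big|\le\frac{|y'|}{2\Lambda^2}\tag{2.14}$$
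for all $y'$ and all $y\in[0,1]\times[c_0,c_0+\Lambda]\times[0,\eta]$.

Choose points $0=\tau_0<\tau_1<\cdots$ tending to infinity, with steps $\Delta_k=\tau_k-\tau_{k-1}$ satisfying
$$\Delta_k^{1/p}+\varpi(\|\rho'\|_\infty\Delta_k)\le\Lambda^{-1}e^{-\tau_k}.\tag{2.15}$$
Apply Proposition 2.1 to $f$ and $q_k=\varepsilon^2\Delta_k$. For $\mu\in\mathcal P$ let $z(\mu)=(w_\mu(\tau_k))_{k\ge1}$. Then
$$\sum_kq_kz_k(\mu)\le\varepsilon^2(D+1)\le1/\Lambda.\tag{2.16}$$
Let $K$ be the set of points
$$u=u_{z(\mu)}+\varepsilon T(\ell(\mu),c,\kappa),\qquad\mu\in\mathcal P,\quad c_0\le c\le c_0+\Lambda\operatorname{Var}(\mu),\quad\mathcal E(\mu)\le\kappa\le\eta.$$
It is a weakly continuous affine image of a nonempty compact convex set, so it is bounded, closed and convex.

Suppose that $\mathcal V(A,K,f)$ has a solution $u$, with parameters $(\mu,c,\kappa)$, for every $\Lambda$. We suppress the dependence on $\Lambda$, and $o(1)$ refers to $\Lambda\to\infty$. Put $w=w_\mu$ and $H=-h_{u_{z(\mu)}}$. By (2.2) and (2.16), $H\to H_0$ uniformly.

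**Step 3. Optimality conditions.** We have $u=u_{z(\mu)}$ on $\omega$, and $u=u_0+\varepsilon T(\ell(\mu),c,\kappa)$ elsewhere. Since $A$ is local, both (2.3) and (2.14) apply to $Au$. Varying $c$ and $\kappa$ separately shows that
$$c=c_0+\Lambda\operatorname{Var}(\mu),\qquad\kappa=\mathcal E(\mu).\tag{2.17}$$

Now move $\mu$ along the segment towards any $\nu\in\mathcal P$, letting $c$ and $\kappa$ follow (2.17). The initial derivatives of $\ell$, $c$ and $\kappa$ are the integrals against $\nu-\mu$ of
$$e^{-t},\qquad\Lambda\big(e^{-2t}-2\ell(\mu)e^{-t}\big),\qquad\eta\int e^{-\tau}w\rho_t\,d\tau.$$
Furthermore, by (2.3) and (2.15), for $i=0,1,2$,
$$-\varepsilon^{-2}\sum_k\langle Au-f,\psi_k\rangle\rho^{(i)}(\tau_k-t)=\int H(w(\tau))\rho^{(i)}(\tau-t)\,d\tau+O(\Lambda^{-1}e^{-t}),$$
because only the intervals $[\tau_{k-1},\tau_k]$ meeting $[t,t+D]$ contribute. The variational inequality, divided by $\varepsilon^2$, therefore gives $\int V\,d(\nu-\mu)\le0$, where
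$$V(t)=\int\big(H(w)-\eta e^{-\tau}w\big)\rho_t\,d\tau+ce^{-t}+R(t),\qquad|R|+|R'|+|R''|\le\frac C\Lambda e^{-t}.\tag{2.18}$$
Here $C$ is independent of $\Lambda$. Since $H(0)=0$, $V$ is continuous on $[0,\infty]$ with $V(\infty)=0$. As $\nu$ is arbitrary, *$\mu$ is carried by the maximum points of $V$.*

Call $\mu'$ a *tail* if it is a non-zero restriction of $\mu$ to an interval $[t_1,\infty)$ with $t_1\ge0$ and $\mu((t_1-D,t_1))=0$. Then $w_{\mu'}$ vanishes up to $t_1$ and equals $w$ afterwards, so $\int H(w)w_{\mu'}'\,d\tau=0$. Differentiating (2.18) and integrating by parts, we obtain, uniformly over all tails,
$$\int V'\,d\mu'=\mathcal E(\mu')-(c+o(1))\,\ell(\mu').\tag{2.19}$$

**Step 4. For large $\Lambda$, $\mu$ is not a Dirac mass, and every tail has an atom at $0$.** If $\mu$ is a Dirac mass, then $c=c_0$. For $\mu=\delta_\infty$ we would get $V(0)=c_0+o(1)>V(\infty)$. For $\mu=\delta_t$ with $t<\infty$, (2.19) would give $V'(t)=(c_*-c_0+o(1))e^{-t}>0$. Both contradict maximality. In particular, $V$ is not peaked.

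Suppose that a tail $\mu'$ has no atom at $0$. Then $V'=0$ $\mu'$-almost everywhere. By (2.19) and the inequality $2e^{-(t+t')/2}\le e^{-t}+e^{-t'}$,
$$\begin{aligned}(c+o(1))\,\ell(\mu')&=\frac\eta2\iint e^{-(t+t')/2}\Gamma(t-t')\,d\mu'(t)\,d\mu'(t')\\&\le\frac\eta2\int e^{-t'}\Big(\int\Gamma(t-t')\,d\mu(t)\Big)d\mu'(t').\end{aligned}$$
So for some $t_0\ge0$,
$$c+o(1)\le\frac\eta2\int\Gamma(t-t_0)\,d\mu(t)\le c_*.$$
For large $\Lambda$ this gives $c\le2c_*$. Since $c\ge c_0>\theta c_*$, it also gives the hypothesis of (2.12). By (2.12), (2.13) and (2.18), $V$ is peaked, a contradiction.

**Step 5. Conclusion.** By (2.18),
$$V(t)-V(0)\le C\min(t,1)-c(1-e^{-t}).$$
A large value of $c$ would thus force $\mu=\delta_0$. Hence $c$ stays bounded, and $\operatorname{Var}(\mu)\to0$ by (2.17). Along a subsequence, $c\to\bar c\ge c_0$ and $\mu\to\delta_{t_0}$ for some $t_0\in[0,\infty]$.

If $t_0=\infty$, then $V\to\bar ce^{-t}$ locally uniformly. For large $\Lambda$ we have $V<V(0)$ on $[1,D+1]\cup\{\infty\}$, so this set is $\mu$-null. The restriction of $\mu$ to $[D+1,\infty)$ has mass tending to one. It is a tail without an atom at $0$, contrary to Step 4.

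If $t_0<\infty$, then $w\to\rho_{t_0}$ uniformly. So $V$ converges in the $C^2$ norm to $\bar V=U+(\bar c-c_*)e^{-t}$, where
$$U(t)=P(t-t_0)-\eta\int e^{-\tau}\rho_{t_0}\rho_t\,d\tau+c_*e^{-t}.$$
If $\bar c\le2c_*$, then (2.13) shows that $V$ is eventually peaked, which is impossible. So $\bar c>2c_*$.

The function $U$ is peaked and $U'(t_0)=0$, so $t_0$ maximizes $U$. Passing to the limit in $\int V\,d\mu=\max V$, we see that $t_0$ also maximizes $\bar V$. As $\bar V'(t_0)<0$, we must have $t_0=0$. Consequently,
$$V(t)-V(0)\le-c_*(1-e^{-t})+o(1)\min(t,1).$$
This forces $\mu=\delta_0$ for large $\Lambda$, again contrary to Step 4. □

## 3. THE MAIN RESULTS

Restricted to a closed ball of $\mathbb R^m\times\mathbb M$, the map $x\mapsto a(x,\cdot,\cdot)$ is bounded and measurable, with values in a separable space of continuous functions. Call $x_0$ *regular* if it is a Lebesgue point of this map for every ball of integer radius centred at the origin. Almost every point of $\Omega$ is regular.

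Let $x_0$ be regular, let $\phi$ be Lipschitz with compact support in $Q$, and choose $u_0\in C_c^\infty(\Omega;\mathbb R^m)$ with prescribed values $u_0(x_0)=s$ and $\nabla u_0(x_0)=\xi$. Set
$$\chi(\lambda)=\int_Qa(x_0,s,\xi+\lambda\nabla\phi):\nabla\phi\,dy,\qquad\phi_r(x)=r\phi\Big(\frac{x-x_0}r\Big).$$
Taking $\omega=x_0+rQ$ in (2.1), we have, as $r\to0$ and uniformly in $\lambda\in[0,1]$,
$$r^{-n}h_{u_0}(\lambda)\to\chi(\lambda),\qquad r^{-n}\langle A(u_0+\lambda\phi_r),\phi_r\rangle\to\chi(\lambda).\tag{3.1}$$

Smooth test functions can be approximated in $W^{1,\infty}$ by piecewise affine ones. Proposition 2.2 therefore has the following consequence. *If, for a single $f$, the problem $\mathcal V(A,K,f)$ is solvable for every nonempty bounded closed convex set $K$, then*
$$\int_0^1\chi(\lambda)\,d\lambda\ge0\tag{3.2}$$
*at every regular point, for all $s$, $\xi$ and $\phi\in C_c^\infty(Q;\mathbb R^m)$.*

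**Theorem 3.1.** *Let $W\ge0$ be a Carathéodory integrand of class $C^1$ in $(s,\xi)$, with $W(\cdot,0,0)$ bounded. Suppose that $a=\partial_\xi W$ and $b=\partial_sW$ satisfy (1.1). Then the following are equivalent.*

- (i) *$W$ is quasiconvex.*
- (ii) *$A$ is universally solvable.*
- (iii) *There is $f\in X^*$ such that $\mathcal V(A,K,f)$ has a solution for every nonempty bounded closed convex set $K$.*

*Proof.* (i) ⇒ (ii). The operator $A$ is the derivative of $I(u)=\int_\Omega W(x,u,\nabla u)\,dx$. By [1], $I-f$ attains its minimum on $K$, and a minimizer is a solution.

(ii) ⇒ (iii) is clear.

(iii) ⇒ (i). Apply (3.2), noting that
$$\int_0^1\chi(\lambda)\,d\lambda=\int_QW(x_0,s,\xi+\nabla\phi)\,dy-W(x_0,s,\xi).\qquad\square$$

For general systems we use two further hypotheses:
$$a,b\text{ are }C^1\text{ in }(s,\xi),\text{ with derivatives bounded on bounded sets, uniformly in }x;\tag{3.3}$$
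$$a(x,s,\xi):\xi\ge-C(1+|s|^p).\tag{3.4}$$
Define
$$W_A(x,s,\xi)=\int_0^1\big(a(x,ts,t\xi):\xi+b(x,ts,t\xi)\cdot s\big)\,dt,$$
$$I_A(u)=\int_0^1\langle A(tu),u\rangle\,dt=\int_\Omega W_A(x,u,\nabla u)\,dx.$$
If $A$ has a potential, that potential equals $I_A$ up to a constant.

**Theorem 3.2.** *Assume (1.1), (3.3) and (3.4), and let $b$ be independent of $\xi$. Then the following are equivalent.*

- (i) *$A$ is universally solvable.*
- (ii) *$a$ is quasimonotone, or $A$ has a potential and $W_A$ is quasiconvex.*
- (iii) *$A$ is pseudo-monotone, or $A$ is the derivative of a sequentially weakly lower semicontinuous functional.*

*The implication* (i) ⇒ (ii) *requires only (1.1) and (3.3), and allows $b$ to depend on $\xi$.*

*Proof.* (iii) ⇒ (i) follows from [4], Theorem 24, and the direct method.

(ii) ⇒ (iii). If $a$ is quasimonotone, apply Lemma A.3. In the other case, estimate the integral defining $W_A$ by means of (1.1) for small $t$, and of (3.4) for the remaining $t$. For every $\delta>0$ we find $C_\delta$ such that the quasiconvex integrand $W_A+\delta|\xi|^p+C_\delta(1+|s|^p)$ is non-negative. By [1] and Rellich's theorem, $I_A+\delta\|\cdot\|^p$ is sequentially weakly lower semicontinuous. Weakly convergent sequences are bounded, so we may let $\delta\to0$.

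(i) ⇒ (ii). Suppose first that $A$ has a potential. With the notation of (3.1),
$$I_A(u_0+\phi_r)-I_A(u_0)=\int_0^1\langle A(u_0+\lambda\phi_r),\phi_r\rangle\,d\lambda.$$
Let $x_0$ be regular for $a$ and, in the same sense, for $W_A$. Dividing by $r^n$, letting $r\to0$ and using (3.2), we obtain
$$\int_QW_A(x_0,s,\xi+\nabla\phi)\,dy-W_A(x_0,s,\xi)=\int_0^1\chi\ge0.$$
So $W_A$ is quasiconvex.

Suppose now that $A$ has no potential and that $a$ is not quasimonotone. We shall verify the hypotheses of Proposition 2.3, which contradicts (i).

By (3.3), for $v'\in C_c^\infty$ the function $u\mapsto\langle Au,v'\rangle$ is $C^1$ on each finite-dimensional subspace of $C_c^\infty$. Its derivative in the direction $v$ is
$$B_u(v,v')=\int_\Omega\big((\partial_sa\,v+\partial_\xi a\,\nabla v):\nabla v'+(\partial_sb\,v+\partial_\xi b\,\nabla v)\cdot v'\big)\,dx,$$
with coefficients evaluated at $(x,u,\nabla u)$. This form is local. In particular, it vanishes when $v$ and $v'$ have disjoint supports.

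If all the forms $B_u$ were symmetric, Poincaré's lemma would give
$$I_A(u+v)-I_A(u)=\int_0^1\langle A(u+tv),v\rangle\,dt$$
on $C_c^\infty$, hence on $X$, and $A$ would have a potential. So there are test functions $u,v,v'$ with
$$B_u(v,v')-B_u(v',v)=1.\tag{3.5}$$
Splitting $v$ and $v'$ by a fine partition of unity and normalizing again, we may assume that both are supported in one arbitrarily small ball $O\subset\Omega$.

Inequality (1.2) fails at infinitely many regular points. Fix eight of them, and take $O$ so small that its closure contains at most one. Around seven of the others choose pairwise disjoint balls in $\Omega\setminus\overline O$. At each of these seven points there are $s,\xi,\phi$ with $\chi(1)<0$.

At the first point we may take $\phi$ piecewise affine. By (3.1) and (3.3) we obtain a test function $u^0$ and a cube $\omega$, with closure in the first ball, such that $h_{u^0}\in C^1[0,1]$ and $h_{u^0}(1)<0$.

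At each of the other six points, $\chi(0)=0>\chi(1)$, while $\chi$ is positive somewhere by (3.2). By (3.1), for small $r$, the derivative of $\lambda\mapsto\langle A(u_0+\lambda\phi_r),\phi_r\rangle$ takes both signs. This derivative is $B_{u_0+\lambda\phi_r}(\phi_r,\phi_r)$. We thus obtain test functions $u_i^\pm,v_i^\pm$, $i=1,2,3$, with the $v_i^\pm$ supported in the six different balls, such that
$$B_{u_i^\pm}(v_i^\pm,v_i^\pm)=\pm1.$$
Using cut-off functions, choose a single $u_0\in C_c^\infty$ which equals $u$ near the supports of $v$ and $v'$, equals $u^0$ near $\overline\omega$, and equals $u_i^\pm$ near the support of $v_i^\pm$.

Put $T_0y=y_1v+y_2v'$ for $y\in\mathbb R^3$. By (3.5), the bilinear form $-y_2y_1'-B_{u_0}(T_0y,T_0y')$ is symmetric. Being a difference of two positive definite forms, it can be written as $S_+y\cdot S_+y'-S_-y\cdot S_-y'$ with invertible matrices $S_\pm$. The map
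$$Ty=T_0y+\sum_{i=1}^3\big((S_+y)_iv_i^++(S_-y)_iv_i^-\big)$$
is injective, its values vanish on $\omega$, and $B_{u_0}(Ty,Ty')=-y_2y_1'$ by locality. This is (2.11), and Proposition 2.3 applies. □

Pseudo-monotonicity itself can now be recognized from solvability.

**Corollary 3.3.** *Under the hypotheses of Theorem 3.2, let $m\ge2$ and fix a non-zero skew-symmetric $m\times m$ matrix $J$. Then $A$ is pseudo-monotone if and only if both $A$ and $u\mapsto Au+Ju$ are universally solvable.*

*Proof.* The operator $u\mapsto Ju$ is linear and compact from $X$ to $X^*$, so adding it preserves pseudo-monotonicity. This gives one implication. Conversely, at most one of the two operators has a potential. Theorem 3.2, applied to one without a potential, shows that $a$ is quasimonotone. We conclude by Lemma A.3. □

## A. APPENDIX

We begin with a system for which the second alternative of Theorem 3.2 holds and the first does not. Related failures of quasimonotonicity are known; see Yan [16].

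**Example A.1.** Let $m=n=2$, $p=4$, and
$$W(\xi)=\delta|\xi|^4+(\det\xi-1)^2,\qquad A_\varepsilon u=-\operatorname{div}DW(\nabla u)+\varepsilon(-u_2,u_1).$$
*If $\delta>0$ is small enough, then $A_\varepsilon$ is universally solvable for $\varepsilon=0$ and for no other value of $\varepsilon$.*

The integrand is polyconvex, hence quasiconvex [5], so Theorem 3.1 applies to $A_0$. For $\varepsilon\ne0$ there is no potential. By Theorem 3.2, it suffices to show that $DW$ is not quasimonotone.

Let $y+\phi(y)$ be obtained by rotating $y$ through a smooth angle $\vartheta(|y|)$, equal to $\pi$ near $0$ and to $0$ for $|y|\ge1/3$. Then $\det(\mathrm{Id}+\nabla\phi)=1$, whence
$$\int_Q\big(\det(\mathrm{Id}+\lambda\nabla\phi)-1\big)^2dy=\lambda^2(1-\lambda)^2\int_Q(\det\nabla\phi)^2dy.$$
Since $\det\nabla\phi=4$ near $0$, the derivative of this expression at $\lambda=3/4$ is negative. For small $\delta$, (1.2) therefore fails at $\xi=\mathrm{Id}$ with the test function $\frac34\phi$.

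It remains to prove the two lemmas used above.

**Lemma A.2.** *Let $H\in C^1[0,1]$ satisfy $H(0)=0<H(1)$. There is a smooth function $\rho:\mathbb R\to[0,1]$, with compact support in $[0,\infty)$, such that*
$$\int H(\rho)(\rho-\rho_t)\,d\tau\ge\min(t^2,1)\qquad\forall t\in\mathbb R.$$

*Proof.* Choose an interval $[\lambda_1,\lambda_2]\subset(0,1)$ on which $H>0$ and $H'>0$, and let $\bar\lambda$ and $d>0$ be its midpoint and half-length. Let $\tilde H$ be the continuous function on $[0,\lambda_2]$ which is linear on $[0,\lambda_1]$, with $\tilde H(0)=0$, and equals $H$ on $[\lambda_1,\lambda_2]$. Its slope is bounded below by some $2\kappa>0$.

For $S\ge R\ge1$, define $\rho$ by multiplying $\bar\lambda+d\sin(\tau/R)$ by a cut-off function supported in $[0,S+2]$ and equal to one on $[1,S+1]$. We can do this with $\rho'$ and $\rho''$ bounded independently of $R$ and $S$.

If $G$ is the primitive of $\tilde H$ vanishing at $0$, then
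$$G(\rho_t)\ge G(\rho)+\tilde H(\rho)(\rho_t-\rho)+\kappa(\rho_t-\rho)^2.$$
Integration gives $\int\tilde H(\rho)(\rho-\rho_t)\ge\kappa\|\rho-\rho_t\|_{L^2}^2$.

The integrand of $E(t)=\int(H-\tilde H)(\rho)(\rho-\rho_t)\,d\tau$ is supported in two intervals of length one. So $E$ and $E''$ are bounded independently of $R$ and $S$. Also $E(0)=0$ and $E'(0)=\int(H-\tilde H)(\rho)\rho'=0$. Hence $|E(t)|\le C\min(t^2,1)$, and it suffices to arrange that
$$\kappa\|\rho-\rho_t\|_{L^2}^2\ge(C+1)\min(t^2,1).\tag{A.1}$$

Both sides are even in $t$. For $t\ge R$, the interval $[1,R]$ contributes at least $\kappa\lambda_1^2(R-1)$ to the left-hand side. Fix $R$ so that this exceeds $C+1$. For $0\le t\le R$ and $R+1\le\tau\le S+1$,
$$\rho(\tau)-\rho_t(\tau)=2d\,\sin\frac t{2R}\,\cos\frac{2\tau-t}{2R}.$$
Thus $\|\rho-\rho_t\|_{L^2}^2\ge2d^2(S-2R)\sin^2(t/2R)$, and (A.1) holds once $S$ is large. □

The last lemma is of a known type; see [9, 11, 18]. We give a proof because we assume neither strict quasimonotonicity nor coercivity.

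**Lemma A.3.** *Assume (1.1) and (3.4). If $a$ is quasimonotone and $b$ is independent of $\xi$, then $A$ is pseudo-monotone.*

*Proof.* Let $u_k\rightharpoonup u$ and $\limsup_k\langle Au_k,u_k-u\rangle\le0$. It suffices to show that every subsequence has a further subsequence along which $Au_k\rightharpoonup Au$ and $\langle Au_k,u_k-u\rangle\to0$. Since $u_k\to u$ in $L^p$, the term $b(x,u_k)$ converges in $L^{p'}$ and may be ignored.

We may assume that $(\nabla u_k)$ generates a Young measure $(\nu_x)$. We use the theorem of Kinderlehrer and Pedregal [10]; see also [14]. For almost every $x$, the measure $\nu_x$ has a finite $p$-th moment, and $\Psi(\nabla u(x))\le\int\Psi\,d\nu_x$ for all quasiconvex $\Psi$ which are bounded below and have growth of order at most $p$. Fix such a point $x$ at which (1.2) holds, and write
$$\xi=\nabla u(x),\quad\hat a=a(x,u(x),\cdot),\quad\bar a(x)=\int\hat a\,d\nu_x,\quad d(x)=\int\hat a(\zeta):(\zeta-\xi)\,d\nu_x(\zeta).$$

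Let $\eta\in\mathbb M$ have rank one, let $0\le t<1$ and $\delta>0$, and put $\xi'=\xi+t\eta$. The function
$$g(\zeta)=\hat a(\zeta):(\zeta-\xi')+\delta|\zeta-\xi'|^p$$
is bounded below, by (1.1) and (3.4). By Dacorogna's formula [5], $\Psi(\zeta)=\inf_\phi\int_Qg(\zeta+\nabla\phi)\,dy$ is its quasiconvex envelope. Quasimonotonicity gives $\Psi(\xi')\ge0$. As $\Psi$ is convex along rank-one lines,
$$0\le(1-t)\Psi(\xi)+t\Psi(\xi+\eta)\le(1-t)\int g\,d\nu_x+t\,g(\xi+\eta).$$
Letting $\delta\to0$ and dividing by $1-t$, we get
$$0\le d(x)+t\big(\hat a(\xi+\eta)-\bar a(x)\big):\eta.\tag{A.2}$$
In particular, $d\ge0$ almost everywhere.

By (1.1) and (3.4), the negative parts of $a(x,u_k,\nabla u_k):(\nabla u_k-\nabla u)$ are equi-integrable. The lower semicontinuity property of Young measures gives
$$0\le\int_\Omega d(x)\,dx\le\liminf_k\langle Au_k,u_k-u\rangle.$$
Hence $\langle Au_k,u_k-u\rangle\to0$, and $d=0$ almost everywhere.

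Now take $t=1/2$ in (A.2), replace $\eta$ by $\pm r\eta$, divide by $r$ and let $r\downarrow0$. Since rank-one matrices span $\mathbb M$, we find $\bar a(x)=a(x,u(x),\nabla u(x))$. As $\bar a$ is the weak limit in $L^{p'}$ of $a(x,u_k,\nabla u_k)$, this proves that $Au_k\rightharpoonup Au$. □
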